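\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\title[Convergence of the Distributed Kaczmarz Algorithm]{A Short Convergence Proof for the Distributed Kaczmarz Algorithm with Admissible Over-relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Borgard et al.\ proved that the distributed Kaczmarz algorithm on a tree converges for admissible relaxation parameters, which may exceed $2$. If the algorithm starts in the row space of a consistent system, its limit is the solution of minimal norm. If the system is inconsistent and positive parameters are scaled by $s\to0$, the limit from such a start approaches a weighted least-squares solution. We give a short, self-contained proof that obtains both results from one fixed-point estimate. It needs neither a successive over-relaxation representation nor a spectral analysis of the iteration. The least-squares error is $O(s)$. The preprint of Borgard et al.\ states $o(s)$, and we show by a two-equation example that this must be corrected to $O(s)$.
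\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a complex matrix with $d$ columns and nonzero rows $a_i^*$. The Kaczmarz algorithm \cite{Kaczmarz} treats the system $Ax=b$ one equation at a time. It cycles through the rows, and at row $i$ it replaces the current estimate $x$ by
\[
x+\omega\,\frac{b_i-a_i^*x}{\|a_i\|^2}\,a_i ,
\]
where the norm is Euclidean and $\omega$ is called the relaxation parameter. For $\omega\in(0,2)$, the estimates obtained after complete cycles converge whether or not the system is consistent \cite{Tanabe,EHL}. As $\omega\to0$, their limit approaches a weighted least-squares solution \cite{CEG}.

Hegde, Keinert and Weber \cite{HKW} extended these results to equations stored at the vertices of a rooted tree. In their algorithm, an estimate travels from the root to every leaf, and the results are averaged. Averaging can compensate for overshooting on individual branches. Borgard, Harding, Duba, Makdad, Mayfield, Tuggle and Weber \cite{Borgard} made this precise by proving convergence under an admissibility condition that allows parameters greater than $2$.

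\subsection{Main Results}

We give a simpler proof of the two main theorems of \cite{Borgard}, numbered 2.8 and 3.4 there. All references to \cite{Borgard} are to the arXiv version of June 2020.

Suppose that the initial estimate lies in the row space $\mathcal{R}(A^*)$. First, if the parameters are admissible (Definition \ref{D:adm}) and the system is consistent, then the algorithm converges to the solution of minimal norm (Theorem \ref{T:cons}). Second, for admissible parameters it converges for every right-hand side. Moreover, if fixed positive parameters are multiplied by a small $s>0$, then the limit lies within $O(s)$ of a weighted least-squares solution (Theorem \ref{T:incons}).

Our conclusion differs from the printed one in one respect. The error in \cite[Theorem 3.4]{Borgard} is written $o(s)$. That assertion is false, and $O(s)$ is the best possible order (Example \ref{E:sharp}). Remark \ref{R:first} determines exactly when $o(s)$ holds.

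The proof has one mechanism. An iteration is a contraction of the row space with some constant $q<1$, so a point that it moves by $\delta$ lies within $\delta/(1-q)$ of the limit. We apply this to the expected answer. The solution of minimal norm does not move at all. The least-squares solution moves by $O(s^2)$, while $1-q$ is at least a constant multiple of $s$.

\subsection{Notation}

The equations $a_v^*x=b_v$ are indexed by the vertices $v$ of a finite tree with root $r$ and set of leaves $\cL$. We write $u\preceq v$ if $u$ lies on the path from $r$ to $v$, and $u\prec v$ if also $u\ne v$. Each edge has a positive weight, and the weights from any non-leaf vertex to its children sum to $1$. For $u\preceq v$, let $w(u,v)$ be the product of the weights between $u$ and $v$, with $w(v,v)=1$. Induction from the leaves gives
\begin{equation}\label{weights}
\sum_{\ell\in\cL\,:\,v\preceq\ell}w(r,\ell)=w(r,v).
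\end{equation}
In particular, the numbers $w(r,\ell)$ sum to $1$.

For a set $B$ of vertices, put $\cH_B=\operatorname{span}\{a_v:v\in B\}$. The span of all the $a_v$ is $\cH=\mathcal{R}(A^*)$, and $\cH^\perp$ is the null space of $A$. Finally, set
\[
E_v=\frac{a_va_v^*}{\|a_v\|^2},\qquad h_v=\frac{b_v\,a_v}{\|a_v\|^2}.
\]
Thus $E_v$ is the orthogonal projection onto the span of $a_v$, and the equation at $v$ reads $E_vx=h_v$.

\subsection{The Distributed Algorithm with Relaxation}

Let $\omega=(\omega_v)$ be a family of real parameters. The update at $v$ and its linear part are
\[
Q_vx=x+\omega_v(h_v-E_vx),\qquad P_v=I-\omega_vE_v .
\]
The algorithm is the recursion $x^{(n+1)}=Qx^{(n)}$, where the affine map $Q$ and its linear part $P$ are
\begin{equation}\label{QP}
Q=\sum_{\ell\in\cL}w(r,\ell)\,Q_\ell\cdots Q_r,\qquad
P=\sum_{\ell\in\cL}w(r,\ell)\,P_\ell\cdots P_r .
\end{equation}
Each product follows the path from $r$ to $\ell$. Every update adds a multiple of some $a_v$, so $Q$ and $P$ map $\cH$ into itself. We write
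\[
q=\|P|_{\cH}\|
\]
for the operator norm of $P$ on $\cH$. When the parameters vary, we write $Q^\omega$, $P^\omega$ and $q(\omega)$.

\subsection{Subnetworks and Admissibility}

A \emph{subnetwork} consists of one or more children of a single vertex, together with all their descendants. Fix disjoint subnetworks $G_1,\dots,G_p$ that together contain every leaf, and let $g_i$ be the vertex from which $G_i$ hangs. For a leaf $\ell\in G_i$, let $r_\ell$ be the child of $g_i$ on the path to $\ell$. Define
\[
m_i=\sum_{\ell\in\cL\cap G_i}w(r,\ell),\qquad
P_{G_i}=\sum_{\ell\in\cL\cap G_i}\frac{w(r,\ell)}{m_i}\,P_\ell\cdots P_{r_\ell}.
\]
Subnetworks are disjoint and closed under taking descendants, so the path from $r$ to $g_i$ meets none of them. Grouping the leaves in \eqref{QP} by subnetwork gives
\begin{equation}\label{blocks}
P=\sum_{i=1}^p m_i\,P_{G_i}P_{g_i}\cdots P_r,\qquad m_i>0,\quad\sum_{i=1}^p m_i=1 .
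\end{equation}
Every vertex outside the subnetworks lies on a path to a leaf, and therefore appears in one of these products.

\begin{definition}[\cite{Borgard}]\label{D:adm}
The parameters are \emph{admissible} if
\begin{enumerate}
\item $0<\omega_v<2$ for each vertex $v$ outside the subnetworks, and
\item $\|P_{G_i}|_{\cH_{G_i}}\|<1$ for each $i$.
\end{enumerate}
\end{definition}

For instance, suppose that $G_i$ consists of $t$ equally weighted leaves with orthogonal rows. Condition (2) then allows any parameters in $(0,2t)$ on these leaves; compare \cite[Section 4]{Borgard}.

The definition of a subnetwork in \cite{Borgard} requires $G_i$ to contain all the children of $g_i$. In that case $w(r,\ell)/m_i=w(g_i,\ell)$, and $P_{G_i}$ is exactly the operator used there. Our definition also covers subnetworks that omit a child, as in Figure 1 of that paper. For these, the weights must be normalized to sum to $1$ (Example \ref{E:norm}).

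\subsection{Related Work}

The proofs in \cite{HKW,Borgard} follow Natterer \cite{Natterer}, and treat consistent and inconsistent systems by separate methods. For consistent systems, \cite{Borgard} proves four lemmas on sequences whose norms are asymptotically preserved, and then refers to \cite{Natterer} for the convergence of $P^n$. For inconsistent systems, it stacks the equations along all paths into block matrices and derives a successive over-relaxation formula for $Q$. It then classifies the eigenvalues of $P$, changes the norm, and compares two systems of normal equations. None of these steps is needed below.

The tools that replace them have precedents. Contraction on the row space goes back to Tanabe \cite{Tanabe} for the cyclic algorithm. The argument by strict decrease and compactness in Lemma \ref{L:contr} appears in \cite[Theorem 2]{HKW} for uniquely solvable systems without relaxation. It is also standard for paracontracting matrices \cite{NN} and attracting maps \cite{BB}. For admissible parameters, the strict decrease is \cite[Proposition 2.5]{Borgard}; we reprove it, handling vertices and subnetworks together. Lemma \ref{L:fix} is the affine case of Banach's fixed-point theorem with its usual error bound.

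For a single composition of under-relaxed nonexpansive maps, the expansion in Lemma \ref{L:exp} appears in Baillon, Combettes and Cominetti \cite[Lemma 3.1]{BCC}, who use it to compare the iteration with a differential equation. Our contribution is to note that Banach's bound identifies the limit in both theorems of \cite{Borgard}. For the least-squares statement, the one expansion controls both the numerator and the denominator of that bound.

\section{Consistent Systems}

We begin with two lemmas. Neither assumes consistency, and both are used again in Section \ref{S:incons}.

\begin{lemma}\label{L:contr}
If the parameters are admissible, then $q<1$.
\end{lemma}

\begin{proof}
A \emph{block} is either a subnetwork or a single vertex outside the subnetworks. Since $P_va_v=(1-\omega_v)a_v$, both conditions of Definition \ref{D:adm} say that the operator $P_B$ of a block $B$ shortens every nonzero vector of $\cH_B$. As a convex combination of products of the $P_v$ with $v\in B$, this operator maps $\cH_B$ into itself and fixes $\cH_B^\perp$ pointwise. By the Pythagorean theorem,
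\[
P_Bx=x\quad\text{if }x\perp\cH_B,\qquad\qquad \|P_Bx\|<\|x\|\quad\text{otherwise.}
\]

Let $x\in\cH$ be nonzero. Then some product in \eqref{blocks} contains a block $B$ with $x\not\perp\cH_B$. In this product, $x$ is unchanged until it reaches the first such block. That block shortens it, and the later factors do not lengthen it. The other products do not lengthen $x$ either, so $\|Px\|<\|x\|$. The unit sphere of $\cH$ is compact, and hence $q<1$.
\end{proof}

\begin{lemma}\label{L:fix}
Suppose that $q<1$. Then the series $y=\sum_{j\ge0}P^jQ(0)$ converges in $\cH$, and $\|x^{(n)}-y\|\le q^n\|x^{(0)}-y\|$ whenever $x^{(0)}\in\cH$. Moreover,
\begin{equation}\label{key}
\|y-z\|\le\frac{\|Qz-z\|}{1-q}\qquad\text{for every }z\in\cH .
\end{equation}
\end{lemma}

\begin{proof}
The series converges because $Q(0)\in\cH$, and its sum satisfies $y=Py+Q(0)=Qy$. For $z\in\cH$, it follows that
\[
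\|Qz-y\|=\|P(z-y)\|\le q\|z-y\|.
\]
Iterating gives the bound on $x^{(n)}-y$. The triangle inequality gives $\|z-y\|\le\|z-Qz\|+q\|z-y\|$, which is \eqref{key}.
\end{proof}

\begin{theorem}\label{T:cons}
Suppose that $Ax=b$ is consistent, the parameters are admissible, and $x^{(0)}\in\cH$. Then $x^{(n)}$ converges geometrically to the solution of minimal norm.
\end{theorem}

\begin{proof}
By Lemmas \ref{L:contr} and \ref{L:fix}, the estimates converge geometrically to $y$. The solutions form a translate of $\cH^\perp$, so the solution $z$ of minimal norm lies in $\cH$. Each $Q_v$ fixes $z$. Hence $Qz=z$, and \eqref{key} gives $y=z$.
\end{proof}

\section{Inconsistent Systems}\label{S:incons}

Now let $b$ be arbitrary. Fix $\omega$, which plays the role of $\Omega_1$ in \cite{Borgard}. By \eqref{weights}, the least-squares functional of \cite[Theorem 3.4]{Borgard} is
\[
f(x)=\sum_{\ell\in\cL}w(r,\ell)\sum_{v\preceq\ell}\omega_v\frac{|b_v-a_v^*x|^2}{\|a_v\|^2}
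=\sum_v w(r,v)\,\omega_v\|h_v-E_vx\|^2 .
\]
Expanding the squares, we get $f(x)=\langle Mx,x\rangle-2\operatorname{Re}\langle c,x\rangle+f(0)$, where
\[
M=\sum_v w(r,v)\,\omega_vE_v,\qquad c=\sum_v w(r,v)\,\omega_vh_v .
\]
The matrix $M$ is Hermitian and maps into $\cH$, and $c\in\cH$. Thus $f$ has a unique minimizer $y_M$ on $\cH$ exactly when $M$ is positive definite on $\cH$, and in that case $My_M=c$. This holds whenever all $\omega_v>0$, since
\begin{equation}\label{form}
\langle Mx,x\rangle=\sum_v w(r,v)\,\omega_v\|E_vx\|^2 .
\end{equation}

To first order, an iteration with small parameters is a gradient step for $f$.

\begin{lemma}\label{L:exp}
As $s\to0$, uniformly for $x$ in bounded sets,
\[
Q^{s\omega}x=x+s(c-Mx)+O(s^2),\qquad P^{s\omega}=I-sM+O(s^2).
\]
\end{lemma}

\begin{proof}
By induction along a path from the root, each vertex $v$ receives the input $x+O(s)$, and so adds $s\omega_v(h_v-E_vx)+O(s^2)$ to it. When the leaves are averaged, this increment has total weight $w(r,v)$ by \eqref{weights}. Summing over $v$ gives the first formula. The second is the case $b=0$.
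\end{proof}

\begin{theorem}\label{T:incons}
Let $b$ be arbitrary, and let $x^{(0)}\in\cH$.
\begin{enumerate}
\item For any admissible parameters, $x^{(n)}$ converges geometrically to the vector $y=\sum_{j\ge0}P^jQ(0)$.
\item Suppose that all $\omega_v>0$ or, more generally, that $f$ has a unique minimizer $y_M$ on $\cH$. For all sufficiently small $s>0$, the algorithm with parameters $s\omega$ converges, and its limit satisfies
\[
y(s)=y_M+O(s)\qquad\text{as }s\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Lemmas \ref{L:contr} and \ref{L:fix}. For (2), let $\lambda>0$ be the least eigenvalue of $M|_{\cH}$. For $0<s\le1/\|M\|$, the Hermitian matrix $I-sM$ has norm $1-s\lambda$ on $\cH$. Since $My_M=c$, Lemma \ref{L:exp} gives, for small $s>0$,
\[
q(s\omega)\le1-s\lambda+O(s^2)\le1-\frac{s\lambda}{2},\qquad Q^{s\omega}y_M-y_M=O(s^2).
\]
Lemma \ref{L:fix} therefore yields convergence, and \eqref{key} with $z=y_M$ gives
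\[
\|y(s)-y_M\|\le\frac{O(s^2)}{s\lambda/2}=O(s).\qedhere
\]
\end{proof}

\begin{remark}
In the notation of \cite{Borgard}, $P=B^{\vec\omega}$ and $Q(0)=\vec b^{\,\vec\omega}$, so (1) gives the limit stated there. Since $P$ fixes $\cH^\perp$ pointwise, an arbitrary initial estimate simply adds its component in $\cH^\perp$ to the limit.

Part (2) does not assume admissibility. It also covers parameters that are merely nonnegative, as the use of $\Omega_1^{1/2}$ in \cite{Borgard} permits, provided that $s\omega$ is admissible for some $s>0$. Indeed, if $x\in\cH$ and $\langle Mx,x\rangle=0$, then \eqref{form} gives $\omega_vE_vx=0$ for every $v$. Hence $P^{s\omega}x=x$, and $x=0$ by Lemma \ref{L:contr}.
\end{remark}

\begin{remark}\label{R:first}
Under the hypothesis of (2), the same estimate gives the leading term of the error. In the proof of Lemma \ref{L:exp}, the input at $v$ is $x+s\sum_{u\prec v}\omega_u(h_u-E_ux)+O(s^2)$. Substituting this into the update at $v$ and summing as before, we obtain
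\begin{gather*}
Q^{s\omega}x=x+s(c-Mx)-s^2\kappa(x)+O(s^3),\\
\kappa(x)=\sum_v\sum_{u\prec v}w(r,v)\,\omega_u\omega_vE_v(h_u-E_ux)\in\cH .
\end{gather*}
Let $y_1\in\cH$ solve $My_1=-\kappa(y_M)$. Then $Q^{s\omega}$ moves the point $y_M+sy_1$ by $O(s^3)$, so \eqref{key} gives $y(s)=y_M+sy_1+O(s^2)$. Consequently, $y(s)=y_M+o(s)$ if and only if $\kappa(y_M)=0$.
\end{remark}

\section{Examples}

The first example shows that the order in Theorem \ref{T:incons} cannot be improved. The same computation for two parallel lines occurs in \cite[Example 2.4]{BCC}.

\begin{example}\label{E:sharp}
Let $d=1$. Place the equation $x=0$ at the root and the equation $x=1$ at its only child $\ell$, and let $G_1=\{\ell\}$. Take $\omega=(1,1)$, so that $s\omega$ is admissible for all $s\in(0,1]$. Here $f(x)=|x|^2+|1-x|^2$ and $y_M=1/2$. The iteration is $Q^{s\omega}x=(1-s)^2x+s$, and therefore
\[
y(s)=\frac1{2-s},\qquad y(s)-y_M=\frac{s}{2(2-s)}\ge\frac s4 .
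\]
The error is not $o(s)$.
\end{example}

The second example explains the normalization of $P_{G_i}$ when $G_i$ omits a child of $g_i$.

\begin{example}\label{E:norm}
Let $b=0$, and let $e_1,e_2$ be the standard basis of $\mathbb{C}^2$. Give the root the vector $a_r=e_1$ and the parameter $1$. Attach two leaves, each with $a_\ell=e_2$, weight $1/2$ and parameter $5/2$, and regard each leaf as a subnetwork. With the unnormalized weights $w(g_i,\ell)$, each subnetwork operator would multiply $e_2$ by $-3/4$, and both conditions of Definition \ref{D:adm} would hold. However, $Qe_2=-\frac32e_2$, so the algorithm diverges from $x^{(0)}=e_2$.
\end{example}

\end{document}
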